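\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}

\title{A Short Convergence Proof for the Stochastic Gradient SAV Method: Bounding the Gradient without the Descent Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stochastic gradient scalar auxiliary variable (SAV) method adjusts its learning rate through an energy variable $r$. The main theorem of Zhang, Moya and Lin bounds the smallest squared gradient norm in $T$ steps of this method by a multiple of $\E[1/r_T]/T$, with probability at least $1-\delta$. We prove this theorem in a few lines, using the update of $r$, one application of the Cauchy--Schwarz inequality, and Markov's inequality. The proof needs neither smoothness, nor bounded gradients, nor bounded variance. It also gives a smaller constant and improves the factor $\delta^{-3/2}$ to $\delta^{-1}$. The same argument yields a bound for the relaxed vector (VAV) method.
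\end{abstract}

\section{Introduction}\label{sec:intro}

An adaptive learning rate is usually computed from the same mini-batch as the gradient that it multiplies. The two are then correlated, and much of a typical convergence proof is spent on controlling this correlation. This paper shows that the convergence theorem of Zhang, Moya and Lin \cite{ZML} for the SAV method requires no such control. The auxiliary variable already records the sizes of all the stochastic gradients, and the theorem can be read from this record.

\subsection{Problem Setting}

The goal is to minimize a continuously differentiable function $f:\mathbb{R}^n\to\mathbb{R}$ whose infimum satisfies $f^*>-c$ for a given constant $c$. At step $t$, the algorithm draws a sample $\xi_t$ and observes a function value $f(x_t;\xi_t)$ and a stochastic gradient $G_t=G(x_t;\xi_t)$. We write
\[
\tilde F_t=\sqrt{f(x_t;\xi_t)+c},
\]
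which must be positive for the method to be defined. The symbol $\E_t$ denotes expectation conditioned on $\xi_0,\dots,\xi_{t-1}$. Expectations of nonnegative variables are allowed to equal $+\infty$.

\subsection{Previous Works}

Shen, Xu and Yang \cite{SXY} introduced the SAV approach for gradient flows, and Liu and Tian \cite{AEGD} developed the corresponding optimizer under the name AEGD. A relaxation step was added in \cite{JZZ}, and its element-wise form was studied in \cite{ERSAV}.

The result considered here is \cite[Theorem~4.2]{ZML}, and the only earlier proof we know is the one in that paper. It combines the descent lemma with a surrogate learning rate, a technique from the analysis of AdaGrad \cite{WWB,WZMC}. Related stochastic bounds on $\nabla f$ for variants with momentum appear in \cite[Theorem~4.6]{AEGDM} and \cite[Section~4.2]{SGEM}. These also assume smoothness and bounded gradients.

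The closest earlier argument is that of Liu and Tian for exact gradients \cite[Theorem~3.3 and Remark~3.4]{AEGD}. They solve the update for $r$ and bound the average squared gradient norm by a multiple of $1/(Tr_T)$, with no smoothness assumption. The idea of reading a gradient bound from the decay of $r$ is theirs. They also give stochastic versions for the sampled direction $G_t/(2\tilde F_t)$ in \cite[Theorem~4.3]{AEGD} and \cite[Theorem~4.5(ii)]{AEGDM}. Feng and Liu \cite[proof of Lemma~3.2]{FL} use the product form of the update, again for exact gradients. In \cite{ZML}, the update is summed to estimate the error terms of the descent lemma. Our observation is that, after one conditional Cauchy--Schwarz inequality, this mechanism alone bounds the true gradient under mini-batch sampling and gives the entire theorem.

\subsection{Our Contribution}

\begin{itemize}
\item \textbf{A Short Proof:} We derive the convergence theorem of \cite{ZML} directly from the definition of the method. No result from the works above is assumed.
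\item \textbf{A Stronger Statement:} Three of the six assumptions are removed, the five-term constant is replaced by the smaller quantity $2B/\eta$, and $\delta^{-3/2}$ is replaced by $\delta^{-1}$.
\item \textbf{Two By-products:} The argument extends to the VAV method. It also shows that the bound in the theorem cannot fall below a persistent level of gradient noise.
\end{itemize}

\section{SAV method}\label{sec:method}

Fix a learning rate $\eta>0$ and a starting point $x_0$, and set $r_0=\sqrt{f(x_0)+c}$. The stochastic gradient SAV method analyzed in \cite[Appendix~A]{ZML} is
\begin{subequations}\label{eq:SAV}
\begin{align}
x_{t+1}&=x_t-\eta\,\frac{r_{t+1}}{\tilde F_t}\,G_t,\label{eq:x}\\
r_{t+1}&=r_t+\frac{1}{2\tilde F_t}\,\langle G_t,\,x_{t+1}-x_t\rangle.\label{eq:r}
\end{align}
\end{subequations}
Substituting \eqref{eq:x} into \eqref{eq:r} gives
\begin{equation}\label{eq:q}
r_t=(1+q_t)\,r_{t+1},\qquad\text{where}\quad q_t=\frac{\eta\,\|G_t\|^2}{2\tilde F_t^2}\ge 0 .
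\end{equation}
In particular, every $r_t$ is positive, whatever the learning rate, and $x_t$ is determined by $\xi_0,\dots,\xi_{t-1}$.

\section{Theoretical Analysis}\label{sec:theory}

We list the assumptions with the numbering of \cite{ZML}. Each is required for all $t$.
\begin{enumerate}
\item[(A.1)] \textbf{Independence:} The samples are mutually independent, and $\xi_t$ is independent of $x_t$.
\item[(A.2)] \textbf{Unbiasedness:} $\E_t[G_t]=\nabla f(x_t)$ and $\E_t[f(x_t;\xi_t)]=f(x_t)$.
\item[(A.3)] \textbf{Variance bound:} $\E_t\|G_t-\nabla f(x_t)\|^2\le\sigma_0^2$.
\item[(A.4)] \textbf{Function bounds:} $0<a\le f(x_t)+c\le B$.
\item[(A.5)] \textbf{Gradient bound:} $\|\nabla f(x_t)\|\le\gamma$.
\item[(A.6)] \textbf{Smoothness:} $\nabla f$ is $L$-Lipschitz.
\end{enumerate}

\begin{theorem}[{\cite[Theorem~4.2]{ZML}}]\label{thm:main}
Suppose that (A.1)--(A.6) hold, and let $T\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, the iterates of \eqref{eq:SAV} satisfy
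\[
\min_{0\le t\le T-1}\|\nabla f(x_t)\|^2\le\frac{C_N}{\delta^{3/2}},
\qquad
C_N=\frac{\sqrt B}{T}\,\E\!\left[\frac1{r_T}\right]C_F .
\]
Here, with $F_0=\sqrt{f(x_0)+c}$,
\[
C_F=\frac{f(x_0)-f^*}{\eta}+\frac{\gamma^2F_0}{\sqrt a}+\frac{4F_0B}{\eta\sqrt a}
+\frac{2\sigma_0\sqrt T}{\sqrt a}\sqrt{\frac{2F_0^2B}{\eta}}+\frac{LF_0^2B}{a}.
\]
\end{theorem}

We obtain it from the following stronger statement.

\begin{theorem}\label{thm:strong}
Suppose only that (A.1), (A.2) and (A.4) hold. Then, for every $T\ge1$,
\begin{equation}\label{eq:strong}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(x_t)\|^2\le K_T,
\qquad
K_T=\frac{2B}{\eta T}\left(\E\!\left[\frac{r_0}{r_T}\right]-1\right).
\end{equation}
For every $\delta\in(0,1)$, we have $\min_{0\le t\le T-1}\|\nabla f(x_t)\|^2\le K_T/\delta$ with probability at least $1-\delta$.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:proof}. We explain here why the main difficulty of the original proof does not arise.

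That proof follows $f(x_t)$, so it must estimate $\E_t\langle\nabla f(x_t),\rho_tG_t\rangle$, where the multiplier $\rho_t=r_{t+1}/\tilde F_t$ is correlated with $G_t$. It replaces $\rho_t$ by $\rho_{t-1}$, splits the resulting error into three parts, and bounds these together with the second-order term. This leaves the weight $r_t$ in front of $\|\nabla f(x_t)\|^2$, and a further stage is needed to remove the weight.

We follow $r_0/r_t$ instead. By \eqref{eq:q}, this ratio increases by at least $q_t$ at step $t$, and $q_t$ does not contain $r$. The numerator and denominator of $q_t$ are still correlated. However, we need only a lower bound on $\E_t[q_t]$, and the Cauchy--Schwarz inequality supplies one for any joint distribution. This step is an instance of the standard convexity of $(g,s)\mapsto\|g\|^2/s$ for $s>0$.

\section{Discussion about the result}\label{sec:discussion}

\begin{itemize}
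\item \textbf{The Factor $\E[1/r_T]$:} The weight $r_t$ is removed in \cite{ZML} by H\"older's inequality. With the exponents chosen there, that inequality produces $(\E[r_t^{-2}])^{1/2}$, which the first moment $\E[1/r_T]$ does not control in general. Our proof avoids this step and gives the first moment, as the theorem states.

\item \textbf{What the Bound Measures:} Both theorems say that the gradients are small when $r$ decays slowly. Neither asserts that $r$ does decay slowly. Remark~\ref{rem:noise} shows that if $\tilde F_t^2\le B$ and the gradient variance stays above $\sigma^2$, then $C_N\ge2\sigma^2$ for all $T$ and $\eta$. In that regime, Theorem~\ref{thm:main} does not imply that the gradients tend to zero.

\item \textbf{Positivity of $r$:} We use only $r_t>0$, which is immediate from \eqref{eq:q}. The lower bound on $\E[r_T]$ in \cite[Theorem~4.3]{ZML}, which restricts $\eta$, is not needed.
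\end{itemize}

\section{Conclusion}

The convergence theorem for stochastic gradient SAV follows from the update of the auxiliary variable, unbiased sampling and bounded function values. The resulting bound has a smaller constant and a better dependence on $\delta$, and it holds for every learning rate.

\appendix
\section{Theoretical Analysis}

\subsection{Proof of the Convergence Theorem}\label{app:proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:strong}]
\textbf{Stage I: Bounding the gradients.}
By (A.2) and (A.4), we have $\E_t[G_t]=\nabla f(x_t)$ and $\E_t[\tilde F_t^2]=f(x_t)+c\le B$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
\|\nabla f(x_t)\|^2\le\bigl(\E_t\|G_t\|\bigr)^2
\le\E_t\bigl[\tilde F_t^2\bigr]\,\E_t\!\left[\frac{\|G_t\|^2}{\tilde F_t^2}\right]
\le\frac{2B}{\eta}\,\E_t[q_t].
\end{equation}
Since each $q_t$ is nonnegative, \eqref{eq:q} gives
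\begin{equation}\label{eq:product}
1+\sum_{t=0}^{T-1}q_t\le\prod_{t=0}^{T-1}(1+q_t)=\frac{r_0}{r_T}.
\end{equation}
Taking expectations in \eqref{eq:CS}, summing over $t$ and applying \eqref{eq:product} proves \eqref{eq:strong}.

\medskip\noindent
\textbf{Stage II: Passing to probabilities.}
Let $M=\min_{0\le t\le T-1}\|\nabla f(x_t)\|^2$. A minimum is at most an average, so $\E[M]\le K_T$. By Markov's inequality, $M\le K_T/\delta$ with probability at least $1-\delta$ (trivially so if $K_T$ is $0$ or $\infty$). This proves Theorem~\ref{thm:strong}.

By (A.4), $r_0\le\sqrt B$ and $F_0\ge\sqrt a$. All five terms of $C_F$ are nonnegative and the third is at least $4B/\eta$. Hence
\begin{equation}\label{eq:compare}
K_T\le\frac{\sqrt B}{T}\,\E\!\left[\frac1{r_T}\right]\frac{2B}{\eta}\le\frac{C_N}{2}.
\end{equation}
Thus $K_T/\delta\le C_N/\delta^{3/2}$, which proves Theorem~\ref{thm:main}.
\end{proof}

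\subsection{Further Consequences of the Proof}

The following remarks are not used above.

\begin{remark}[Conventions]\normalfont
The proof also covers the other possible readings of the statement in \cite{ZML}.
\begin{enumerate}
\item[(i)] The minimum there is over $t\in[T-1]$, and the sums run from $0$ to $T-1$. If $[T-1]$ is read as $\{1,\dots,T-1\}$ with $T\ge2$, the expected minimum is at most $TK_T/(T-1)\le2K_T\le C_N$, and Markov's inequality applies as before.
\item[(ii)] The proof there applies (A.4) to the sampled values, in the form $a\le\tilde F_t^2\le B$. Taking $\E_t$ shows that this implies our (A.4). Under this reading we may also start from $r_0=\tilde F_0$, since the only bounds on $r_0$ that we used are $0<r_0\le\sqrt B$.
\end{enumerate}
\end{remark}

\begin{remark}[Persistent noise]\label{rem:noise}\normalfont
In the setting of Theorem~\ref{thm:main}, suppose that $\tilde F_t^2\le B$ and $\E_t\|G_t-\nabla f(x_t)\|^2\ge\sigma^2>0$ almost surely for every $t$. Then $\E_t\|G_t\|^2\ge\sigma^2$ by (A.2), so $\E_t[1+q_t]\ge1+\eta\sigma^2/(2B)$. Apply $\E_{T-1},\dots,\E_0$ in turn to the product in \eqref{eq:product}. Together with \eqref{eq:compare} and Bernoulli's inequality, this gives
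\[
\frac{C_N}{2}\ge K_T\ge\frac{2B}{\eta T}\left[\Bigl(1+\frac{\eta\sigma^2}{2B}\Bigr)^{T}-1\right]\ge\sigma^2 .
\]
For fixed $\eta$, both bounds therefore grow at least exponentially in $T$.
\end{remark}

\begin{remark}[Extension to the VAV method]\normalfont
An extension to the vector method is outlined in \cite{ZML} without a full proof. This method starts from $r_{0,i}=F_0$ and updates each coordinate $i$ by
\begin{align*}
x_{t+1,i}&=x_{t,i}-\eta\,\frac{\tilde r_{t+1,i}}{\tilde F_t}\,G_{t,i},\\
\tilde r_{t+1,i}&=r_{t,i}+\frac{G_{t,i}}{2\tilde F_t}\,(x_{t+1,i}-x_{t,i}),\\
r_{t+1,i}&=\omega_{t,i}\,\tilde r_{t+1,i}+(1-\omega_{t,i})\,\tilde F_{t+1}.
\end{align*}
Here $\psi\in(0,1)$ is fixed, and $\omega_{t,i}$ is the least weight in $[0,1]$ for which
\[
r_{t+1,i}^2-\tilde r_{t+1,i}^2\le\frac{\psi}{\eta}\,(x_{t+1,i}-x_{t,i})^2 .
\]
We claim that (A.1), (A.2) and (A.4) imply
\begin{equation}\label{eq:VAV}
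\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(x_t)\|^2
\le\frac{B}{(1-\psi)\,\eta T}\sum_{i=1}^n\left(\E\!\left[\frac{r_{0,i}^2}{r_{T,i}^2}\right]-1\right).
\end{equation}
Put $q_{t,i}=\eta G_{t,i}^2/(2\tilde F_t^2)$, so that $\sum_iq_{t,i}=q_t$. The first two updates give $r_{t,i}=(1+q_{t,i})\tilde r_{t+1,i}$. The third is a convex combination, so all auxiliary variables are positive by induction. The constraint on $\omega_{t,i}$ reads $r_{t+1,i}^2\le(1+2\psi q_{t,i})\tilde r_{t+1,i}^2$. Therefore
\[
\frac{r_{t,i}^2}{r_{t+1,i}^2}\ge\frac{(1+q_{t,i})^2}{1+2\psi q_{t,i}}\ge1+2(1-\psi)q_{t,i},
\]
where the last step is the inequality of arithmetic and geometric means. Multiplying over $t$ as in \eqref{eq:product} and summing over $i$, we obtain
\[
2(1-\psi)\sum_{t=0}^{T-1}q_t\le\sum_{i=1}^n\left(\frac{r_{0,i}^2}{r_{T,i}^2}-1\right).
\]
Although $r_{t,i}$ may now depend on $\xi_t$, the iterate $x_t$ is still determined by $\xi_0,\dots,\xi_{t-1}$. Hence \eqref{eq:CS} remains valid, and taking expectations proves \eqref{eq:VAV}.
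\end{remark}

\end{document}
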